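# The Limit of Parallel Speedup for Mini-Batch Semi-Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far the mS2GD method of Konečný, Liu, Richtárik and Takáč can be parallelized. We allow any implementation that knows the random choices of the method in advance, evaluates many gradients per round, and returns the final iterate to high accuracy $\epsilon$. For $K$ epochs of at most $m$ steps, stepsize $h$, and mini-batches of $b$ out of $n$ convex $L$-smooth functions, the number of rounds needed in high dimension is of order

$$\sqrt{hLmK\ln(1/\epsilon)}+hLK\sqrt{\alpha m},\qquad \alpha=\frac{n-b}{b(n-1)}.$$

The first term is present already for gradient descent. The second is caused by variance reduction and is linear in the length of the run. Thus mS2GD is inherently sequential: for constant $hL$ and $b\le n/2$, no implementation gains more than a factor $O(\sqrt{bm})$ over the usual mini-batch one, and this factor is attained. The second term grows if the epoch length is fixed and disappears if it is geometric.

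## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\ \{P(x):=f(x)+R(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\quad n\ge2,\tag{1}$$

under the following assumptions.

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $R$ is proper, closed and convex.

**Assumption 2.** $P$ is $\mu$-strongly convex, with $\mu>0$.

We write $x_*$ for the minimizer and $\kappa=L/\mu$.

Konečný et al. [1] introduced mS2GD to make a variance-reduced stochastic method suitable for parallel hardware. Their implementation evaluates the $b$ gradients of a step simultaneously, but performs the steps one after another. We ask how much more any implementation of the same method can gain.

**Related work.** mS2GD [1, 2] builds on S2GD [3], SVRG [4] and Prox-SVRG [5]. Loopless variants use geometric epoch lengths [6]. Lower bounds for *minimizing* finite sums, sequentially or in parallel, appear in [7, 8]. Such bounds cannot exceed $O(\sqrt\kappa\ln(1/\epsilon))$ rounds, the cost of an accelerated gradient method, whereas ours can. We borrow from these works the device of hiding a chain of directions by a random rotation.

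Reproducing a prescribed iteration is the subject of parallel-in-time computing. Multigrid in time is applied to gradient and proximal gradient descent in [9], and parallel Newton methods are surveyed in [10]. The Picard schemes for Langevin dynamics in [11, 12] use a number of rounds at least linear in the time horizon. For linear time-invariant iterations, acceleration is classical: see the Chebyshev approximation of monomials [13] and convolution SOR [14]. We know of no earlier tight bound for reproducing a variance-reduced method.

The closest construction to ours is that of Attia and Koren [15], who destabilize Nesterov's method by placing curvature at chosen iterates. Here the relevant iterates are random, so the instance has to locate them while the method runs.

**Our contributions.** Theorem 1 constructs smooth strongly convex problems on which mS2GD cannot be reproduced in few rounds. The instance passes a signal along hidden directions, which weakens it. It then uses the noise of the variance-reduced estimator to restore the signal, and repeats. Theorem 2 gives an implementation that matches the lower bound for every regularizer $R$.

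## 2 Parallel Implementations

Number the inner steps of mS2GD consecutively across epochs. Let $0=\tau_0<\tau_1<\cdots$ be the *snapshot times*, at which a full gradient is computed, and let $s(t)$ be the last snapshot time not exceeding $t$. Given a table of vectors $g=(g_{t,i})$ with row means $\bar g_t=\frac1n\sum_i g_{t,i}$, consider

$$y_{t+1}=\operatorname{prox}_{hR}\Big(y_t-h\Big[\bar g_{s(t)}+\frac1b\sum_{i\in A_t}(g_{t,i}-g_{s(t),i})\Big]\Big),\qquad y_0=x_0.\tag{2}$$

The $A_t$ are independent uniform $b$-subsets of $\{1,\dots,n\}$. mS2GD is recursion (2) with $g_{t,i}=\nabla f_i(y_t)$, and its output after $K$ epochs is $x_K=y_{\tau_K}$.

We take the epoch lengths $\tau_{k+1}-\tau_k$ to be independent and uniform on $\{m-w+1,\dots,m\}$. The choice $w=m$ is the one analyzed in Theorem 2 of [1] and in [2]. The choice $w=1$ gives epochs of fixed length. The epoch lengths and mini-batches together form the *seed*.

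An *implementation* is any algorithm, possibly randomized, that is given the seed, $x_0$, $R$ and all parameters. In each *round* it chooses up to $M$ pairs $(i,x)$ and receives $f_i(x)$ and $\nabla f_i(x)$. All other computation is free. On every problem satisfying Assumptions 1 and 2, its output $\hat x$ must satisfy

$$\|\hat x-x_K\|\le\epsilon\|x_0-x_*\|$$

with probability at least $1/2$. We denote by $\mathcal N$ the least number of rounds of an implementation, and put

$$T=Km,\qquad \Lambda=\ln\frac1\epsilon,\qquad \alpha=\frac{n-b}{b(n-1)},\qquad \chi(w)=\ln\Big(1+\frac{\alpha hLm}{w}\Big).$$

The implementation in [1] uses $\tau_K$ rounds, which is of order $T$.

## 3 Parallel-in-Time mS2GD

Dividing $P$ by $L$ and multiplying $h$ by $L$ leaves the iterates unchanged. In this section and in the proofs we therefore take $L=1$.

Algorithm 1 improves a guess of the whole gradient table in each round. It stores only the entries that (2) reads, namely those with $t<\tau_K$ for which $i\in A_t$ or $t$ is a snapshot time. There are at most $nK+bT$ of them.

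**Algorithm 1.** Choose $\beta\in[1/2,1)$ and set all $u_{t,i}=x_0$. In each round:

1. Evaluate all $g_{t,i}\leftarrow\nabla f_i(u_{t,i})$ in parallel. In the first round, also set $a\leftarrow(1-\beta)u+\beta g$.
2. Set $\tilde y_0=x_0$. For $t=0,1,\dots$, put
$$\tilde g_{t,i}=\frac{(1-\beta)\tilde y_t-a_{t,i}+2g_{t,i}}{2-\beta}$$
and obtain $\tilde y_{t+1}$ from $\tilde y_t$ by (2) with the table $\tilde g$.
3. Set $a_{t,i}\leftarrow(1-\beta)\tilde y_t+\beta\tilde g_{t,i}$, and then $u\leftarrow a+\beta(u-g)$.

After the last round, return $\hat x=\tilde y_{\tau_K}$.

Step 2 evaluates no gradients. When $R$ is a multiple of $\|x\|^2$, it is a linear recurrence with scalar coefficients and has polylogarithmic arithmetic depth. The scheme combines a Peaceman–Rachford reflection [16] with the "off-by-one" inequality of [17], which also underlies the triple momentum method [18].

## 4 Complexity Result

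We now state the two bounds. Proofs are in the appendices.

**Theorem 1 (lower bound).** There are absolute constants $c,C>0$ such that the following holds. Suppose that $h\le1/L$,

$$\alpha(hL)^2m\ge C,\qquad C\big(\ln(nT)+h\mu T\big)\le\Lambda\le hLT,\qquad d\ge\epsilon^{-2}\ln(2M).\tag{3}$$

Then, with $\bar w=\max\{w,\lceil1/(hL)\rceil\}$,

$$\mathcal N\ge c\sqrt{hLT\,\big(\Lambda+K\chi(\bar w)\big)}.$$

This holds even if $R=0$ and every $f_i$ is $\mu$-strongly convex.

**Theorem 2 (upper bound).** Suppose that $h\le1/L$, $\alpha hL\le1/16$, $\ln(2T)\le\Lambda\le hLT$ and $M\ge nK+bT$. Then, in every dimension, Algorithm 1 gives

$$\mathcal N\le2+71\sqrt{hLT\,\big(\Lambda+K\chi(w)\big)}.$$

The stepsizes in Theorem 2 of [1] all satisfy $\alpha hL\le1/16$. Under the hypotheses of both theorems, uniform epoch lengths ($w=m$) give

$$\mathcal N\asymp\sqrt{hLT\Lambda}+hLK\sqrt{\alpha m}.\tag{4}$$

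If also $\alpha(hL)^3m\ge4$, then $\chi(\lceil1/(hL)\rceil)\ge\chi(1)/2$, and fixed epoch lengths ($w=1$) give

$$\mathcal N\asymp\sqrt{hLT\Lambda}+K\sqrt{hLm\ln(\alpha hLm)}.\tag{5}$$

**Remark 1.** If the epoch lengths are geometric with mean $m$, then under the hypotheses of Theorem 2, Algorithm 1 reproduces $y_T$ in $O(\sqrt{hLT\Lambda})$ rounds (Lemma 6). The second term in (4) and (5) arises because the end of a long epoch is predictable when lengths are bounded.

**Remark 2.** A condition of the form $\Lambda\gtrsim h\mu T$ is needed in Theorem 1. Once $x_K$ is within the tolerance of $x_*$, an implementation can simply solve (1) by another method. Note also that Theorem 2 optimizes gradient rounds only, and not total work or the number of proximal steps.

### 4.1 Mini-batch speedup

By (4), the best possible gain over the implementation in [1] is

$$\frac T{\mathcal N}\asymp\min\left\{\sqrt{\frac{T}{hL\Lambda}},\ \frac1{hL}\sqrt{\frac m\alpha}\right\}.$$

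For $b\le n/2$ the second entry is of order $\sqrt{bm}/(hL)$, however long the run is.

Below the mini-batch threshold of [1], the recommended parameters scale as $h\propto1/\alpha$ and $m\propto\alpha$, up to constants. This leaves $hm$ and $\alpha h$ unchanged, and hence leaves (4) unchanged. In the range of linear speedup, mini-batching therefore does not reduce the number of rounds that are necessary. Above the threshold $h=1/L$, and at fixed $m$ the second term of (4) falls like $\sqrt\alpha$.

That term can dominate only when $m\lesssim\alpha\kappa$. This is the case when an epoch is one pass over the data and $\kappa\gg n$. The convergence theorem of [1] asks for longer epochs, so we record that short epochs converge too.

**Proposition 3.** Let $w=m$, $h\le1/L$, $\alpha hL\le1/64$ and $x_0\in\operatorname{dom}R$. Put $\Psi(x)=\|x-x_*\|^2+\frac78hm(P(x)-P(x_*))$. For every $m\ge1$,

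$$\mathbf E\Psi(x_K)\le\Big(1-\frac{h\mu m}{4+2h\mu m}\Big)^K\Psi(x_0).$$

## 5 Example

Let $\kappa\ge n$, $h=1/L$ and $64\le b\le c'\sqrt n$ for a small constant $c'$. Take $m=\lceil n/b\rceil$ and $K=\lceil\kappa/m\rceil$. With uniform epoch lengths, this run reduces $\mathbf E\Psi$ by a constant factor. For $\epsilon=\kappa^{-C'}$, with $C'$ a large constant, we obtain the following.

| Epoch length | Rounds needed to reproduce the run |
|---|---|
| geometric | $O(\sqrt{\kappa\ln\kappa})$ |
| uniform, as in [1] | $\Theta(\sqrt{\kappa\ln\kappa}+\kappa/\sqrt n)$ |
| fixed | $\Theta\big(\sqrt{\kappa\ln\kappa}+\kappa\sqrt{(b/n)\ln(n/b^2)}\big)$ |

At $\kappa=n^2$, reproducing mS2GD takes order $n^{3/2}$ rounds, while solving the problem to the same accuracy takes $O(n\ln n)$.

## References

[1] J. Konečný, J. Liu, P. Richtárik, M. Takáč. mS2GD: Mini-batch semi-stochastic gradient descent in the proximal setting. arXiv:1410.4744, 2014.

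[2] J. Konečný, J. Liu, P. Richtárik, M. Takáč. Mini-batch semi-stochastic gradient descent in the proximal setting. arXiv:1504.04407, 2015.

[3] J. Konečný, P. Richtárik. Semi-stochastic gradient descent methods. arXiv:1312.1666, 2013.

[4] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[5] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim., 2014.

[6] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops. ALT, 2020.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[8] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.

[9] G. H. M. Araújo, O. A. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026. See also arXiv:2611.03621.

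[10] X. Gonzalez. Unifying optimization and dynamics to parallelize sequential computation. arXiv:2603.16850, 2026.

[11] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT, 2024.

[12] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. ICML, 2025.

[13] D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Math., 1976.

[14] M. Reichelt, J. White, J. Allen. Optimal convolution SOR acceleration of waveform relaxation with application to parallel simulation of semiconductor devices. SIAM J. Sci. Comput., 1995.

[15] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[16] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

[17] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

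[18] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett., 2018.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[20] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

## A Proof of Theorem 1

We fix a small absolute constant $c_0\le1/1200$ in Lemma 2, and choose $C$ last. Put

$$h_0=c_0h,\qquad \bar\mu=\mu+\frac1{hT},\qquad \theta=1-2h\bar\mu.$$

By (3), $b<n$, $m\ge C$, $\bar\mu\le1/8$ and $\theta^{-T}\le e^{4+4h\mu T}$. Call a quantity *moderate* if it is at most an absolute power of $nTe^{h\mu T}$. For large $C$, every moderate quantity below is at most $\epsilon^{-1/8}$. We extend the seed by further independent epochs.

### A.1 Labels

**Lemma 1.** There are $\sigma_1,\dots,\sigma_n\in[-1,1]$ with sum zero such that the mean $\bar\sigma$ over a uniform $b$-subset is always a nonzero multiple of $1/(bn)$, and

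$$\mathbf E\bar\sigma^2\ge3\alpha/16,\qquad \mathbf E\bar\sigma^4\le34(\mathbf E\bar\sigma^2)^2.$$

*Proof.* Since $n\nmid b$, some $n_1\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$ satisfies $n\nmid bn_1$, and then $n_1/n\in[1/3,3/4]$. Put $\sigma_i=\mathbf 1\{i\le n_1\}-n_1/n$. The first claim follows. Also $\mathbf E\bar\sigma^2=\alpha V$, where $V=\frac1n\sum_i\sigma_i^2\ge3/16$.

Up to sign, $b\bar\sigma$ is a sum of $b'=\min\{b,n-b\}$ labels drawn without replacement. Its variance is at least $b'V/2$. Sampling with replacement can only increase the mean of a convex function of the sum [19, Theorem 4]. So its fourth moment is at most $b'V+3b'^2V^2\le\frac{25}3b'^2V^2$. ∎

Let $\omega_t=0$ if $t$ is a snapshot time, and let $\omega_t$ be the mean label of $A_t$ otherwise. Thus $\omega_t=0$ exactly at snapshot times. If $R=0$ and $\nabla f_i(y_t)=\nabla f(y_t)+\sigma_id_t$ for all $t$ and $i$, then (2) becomes

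$$y_{t+1}=y_t-h\nabla f(y_t)-h\omega_t(d_t-d_{s(t)}).\tag{6}$$

### A.2 From programs to hard instances

Take orthonormal vectors $e_0$ and $e_{j,t}$, for $1\le j\le T$ and $0\le t<T$. We call them *registers*. Register $e_{j,t}$ belongs to *layer* $j$, and $e_0$ forms layer 0.

A *gate* is a pair $(v,v')$ of vectors of norm at most 1 in the span of two consecutive layers. A *program* chooses a gate $(v_t,v_t')$ for each $t<T$ as a function of $(t,\omega_0,\dots,\omega_{t-2})$. Its *signal* starts at $\zeta_0=e_0$ and obeys, with $s=s(t)$,

$$\zeta_{t+1}=\zeta_t-h_0\langle v_t,\zeta_t\rangle v_t-h_0\omega_t\Big[\langle v_t,\zeta_t\rangle v_t'-\theta^{s-t}\langle v_s,\zeta_s\rangle v_s'\Big].\tag{7}$$

The program is *valid* if, for every seed:

- $\|\zeta_t\|\le\epsilon^{-1/4}$ for all $t\le T$;
- every nonzero gate satisfies $\langle v_t',\zeta_t\rangle=0$ and $\langle v_t,\zeta_t\rangle\ge\epsilon^{1/4}$.

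It *reaches layer $J_*$* if, with probability at least $3/4$, some register $e$ of that layer has $|\langle e,\zeta_{\tau_K}\rangle|\ge\epsilon^{1/4}$.

**Lemma 2.** If a valid program reaches layer $J_*$, then $\mathcal N\ge J_*$.

*Proof.* **The instance.** Write $x=(\xi,p,r,z)\in\mathbb R\times\mathbb R^T\times\mathbb R^T\times\mathbb R^{d-2T-1}$. The coordinate $\xi$ is a clock, $p$ senses the seed, $r$ records it, and the registers lie in the $z$-space. Define

$$\xi_t=\frac{\theta^{t-T}}{1-\theta},\quad \nu=c_0\bar\mu,\quad \Delta=\frac{\theta^Th^2\nu^2}{2n^2},\quad \varrho=\bar\mu\Delta,\quad \delta=\tfrac12\theta^T\varrho\sqrt\epsilon.$$

Since $h\bar\mu\ge1/T$, both $\xi_0$ and $1/\varrho$ are moderate.

The *code* of a possible history $(t,\omega_0,\dots,\omega_{t-2})$ is the point $(\xi_t,r)$ with

$$r_u=\theta^{t-u-2}h\nu\sin(h\nu\omega_u)\quad(u\le t-2),\qquad r_u=0\quad(u\ge t-1).$$

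The numbers $0,\xi_T,\dots,\xi_0$ are at least 1 apart, and distinct values of $\omega_u$ are at least $n^{-2}$ apart. Hence distinct histories have codes at least $\Delta$ apart.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Summing over histories, with $(v,v')$ the gate that the program assigns to each, set

$$V_i(\xi,r)=\sum\varphi\big(\|(\xi,r)-\text{code}\|/\Delta\big)\,(v+\sigma_iv').$$

The summands have disjoint supports. Let $H$ be the convex function that vanishes on $(-\infty,\delta]$, with $H'(u)=2(u-\delta)$ on $[\delta,2\delta]$ and $H'(u)=u$ for $u\ge2\delta$. Take $R=0$ and

$$\begin{aligned}
f_i(x)={}&\bar\mu\|x\|^2-\nu\sum_{t=0}^{T-1}\Big[\sigma_i\varphi(\xi-\xi_t)\sin p_t+\varphi(\xi-\xi_{t+1})\sin p_t\sin r_t\Big]\\
&+c_0\theta\,\varphi\Big(\frac{\|z\|}{8\varrho}\Big)H\big(\langle V_i(\xi,r),z\rangle\big)+\frac18(\|z\|-\varrho)_+^2.
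\end{aligned}$$

The starting point is $x_0=(\xi_0,0,0,\varrho\epsilon^{1/4}e_0)$.

**Smoothness and convexity.** The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. The $O(\cdot)$ constants in this step are absolute and do not depend on $c_0$.

At most two products in the sum over $t$ are nonzero near any point. That term therefore has Hessian $O(c_0\bar\mu)$.

The third term vanishes for $\|z\|\ge3\varrho$. For $\|z\|\le3\varrho$, the function $S=\langle V_i,z\rangle$ satisfies

$$S=O(\varrho),\quad \nabla_zS=O(1),\quad \nabla_{\xi,r}S=O(\varrho/\Delta)=O(\bar\mu),\quad \nabla^2S=O(1/\Delta).$$

So $\nabla^2(H\circ S)=H''\nabla S\nabla S^\top+H'\nabla^2S$ is a positive semidefinite matrix of norm $O(1)$ plus a matrix of norm $O(\bar\mu)$.

Derivatives of the cutoff occur only where $\|z\|\ge2\varrho$. As $H=O(\varrho^2)$ and $H'=O(\varrho)$, they add $O(1)$ to the $zz$ block and $O(\bar\mu)$ to the mixed blocks. All these contributions are multiplied by $c_0\theta$.

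The last term is convex with Hessian at most $\frac14I$. Where $\|z\|\ge2\varrho$, its $zz$ block is at least $\frac18I$, which absorbs the cutoff's $O(c_0)$ contribution to that block.

For small $c_0$ we conclude that $\bar\mu I\preceq\nabla^2f_i\preceq I$. Near the origin $f_i=\bar\mu\|x\|^2$, so $x_*=0$.

**The trajectory.** We claim that at time $t$:

- $(\xi,r)$ is the code of the true history;
- $p_u=0$ for $u\ge t$, and $p_{t-1}=h\nu\omega_{t-1}$ if $t\ge1$;
- $z=\varrho\epsilon^{1/4}\theta^t\zeta_t$.

This holds for $t=0$. Suppose it holds up to time $t$. By validity $\|z\|\le\varrho$, so all the bump functions are locally constant at $y_t$. A nonzero gate has $S=\langle v_t,z\rangle\ge2\delta$. Therefore $\nabla f_i(y_t)-2\bar\mu y_t$ has only the following components:

$$-\nu\sigma_i\ \text{ in }p_t,\qquad -\nu\sin p_{t-1}\ \text{ in }r_{t-1},\qquad c_0\theta\langle v_t,z\rangle(v_t+\sigma_iv_t')\ \text{ in }z.$$

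Substituting into (6) and comparing with (7) proves the claim at time $t+1$. The snapshot term also changes $p_{s(t)}$, but the changed value is never read.

**Hiding the registers.** Keep $e_0$ fixed and choose the other registers as a uniformly random orthonormal family perpendicular to it, independently of the seed. The gates keep their coordinates with respect to the registers.

Let $f_i^{[k]}$ be obtained by setting to zero every gate that involves a layer above $k$. It depends only on layers up to $k$, and each deleted gate lies in the span of layers $k$ and above.

Call a point *$k$-blind* if $\|z\|>3\varrho$, or if $|\langle e,z\rangle|<\delta/(2T)$ for every register $e$ in layers $k$ and above. In the latter case $|\langle v+\sigma_iv',z\rangle|<\delta$ for each deleted gate. In both cases $f_i=f_i^{[k]}$ near the point.

Consider an implementation with $J_*-1$ rounds, and answer its $k$-th round using $f_i^{[k]}$. Project the $z$-part of its output onto the ball of radius $\varrho$, which cannot increase the error, and regard the result as a query in round $J_*$.

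The queries of round $k$ depend only on the seed, the implementation's randomness and the layers below $k$. Given these, each remaining register is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the spherical cap bound and a union bound, the probability that some query of some round $k$ is not $k$-blind is at most

$$2MT^3\exp\Big(-\frac{d\,\delta^2}{144T^2\varrho^2}\Big)=2MT^3\exp\Big(-\frac{d\,\epsilon\,\theta^{2T}}{576T^2}\Big)\le\frac1{12}.$$

Outside this event, the run coincides with the run on the true functions. With probability at least $\frac34-\frac1{12}=\frac23$, some register of layer $J_*$ therefore has inner product at least $2\delta$ with $x_K$ and less than $\delta$ with the output, in absolute value. The error then exceeds $\delta$, and $\delta\ge\epsilon\|x_0\|$ because $2\|x_0\|/(\theta^T\varrho)$ is moderate. By averaging, the implementation fails with probability at least $2/3$ for some fixed choice of registers. ∎

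### A.3 Moving the signal

Our programs maintain a *carrier* $e$, which is a register up to sign, with *amplitude* $a=\langle e,\zeta_t\rangle>0$. Both are known to the program. Initially $e=e_0$ and $a=1$. No register $e_{j,t}$ is used before time $t$.

**Lemma 3.** Let $J$ be an integer and $0<g\le J$. In $t_*\le11J^2/(h_0g)$ steps, gates with $v'=0$ can advance the carrier by $J$ layers. The amplitude decreases by a total factor of at most $e^g$, and $\langle v_t,\zeta_t\rangle$ is always at least $1/t_*$ times the current amplitude.

*Proof.* Put $k=\lceil10J/(h_0g)\rceil$, $\psi=\pi/(2k)$ and $\lambda=2\psi^2/h_0$. Since $k\ge10/h_0$, we have $\lambda\le h_0/2$.

To advance from layer $j$, starting at time $t$, work in the plane of $e$ and $e_{j+1,t}$. Let $u$ be the component of the signal in this plane; during the move, amplitude means $\|u\|$. Let $u^+$ be $u$ rotated by $\psi$ towards the new register and multiplied by $1-\lambda$. Then

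$$\langle u-u^+,u\rangle\ge\lambda\|u\|^2,\qquad \|u-u^+\|^2\le(\lambda^2+\psi^2)\|u\|^2\le h_0\lambda\|u\|^2.$$

Hence $v=(u-u^+)/\sqrt{h_0\langle u-u^+,u\rangle}$ has norm at most 1, and (7) sends $u$ to $u^+$. Also $\langle v,u\rangle\ge\sqrt{\lambda/h_0}\,\|u\|\ge\|u\|/k$.

After $k$ steps the new register is the carrier. Over $t_*=kJ$ steps the amplitude is multiplied by $(1-\lambda)^{kJ}\ge e^{-\pi^2J/(h_0k)}\ge e^{-g}$. ∎

An epoch is shorter than $m/50$ with probability at most $1/50$. If $\tau_K<T/100$, more than half of the $K$ epochs are that short. By Markov's inequality,

$$\Pr(\tau_K<T/100)\le1/25.\tag{8}$$

Apply Lemma 3 once, with $c_1=c_0/4400$, $g=c_1\Lambda$ and $J=\lceil c_1\sqrt{hT\Lambda}\rceil$, and use zero gates afterwards. By (3), $g\le J\le2c_1\sqrt{hT\Lambda}$, so the move takes at most $T/100$ steps. Since $e^{-g}/T\ge\epsilon^{1/4}$, the program is valid, and by (8) it reaches layer $J$. Thus $\mathcal N\ge c_1\sqrt{hT\Lambda}$.

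This proves the theorem if $K\chi(\bar w)\le\Lambda$. From now on we assume $K\chi(\bar w)>\Lambda$.

### A.4 Restoring the signal

Put $B=\alpha hm$ and $C_1=(8/c_0)^4$, and define

$$\ell=\min\{\bar w,\lfloor B/C_1\rfloor\},\qquad q=\min\{1,\ell/w\},\qquad \Gamma=\frac{c_0}8\sqrt{B/\ell},\qquad g=\tfrac12\ln\Gamma.$$

Since $B\ge C/h$, we have $1/h\le\ell\le m/2$. Also $\Gamma\ge(B/\ell)^{1/4}$, so $g\ge\frac18\ln(B/\ell)\ge2$, while $e^g\le B\le hm$. Moreover,

$$\chi(\bar w)\le C_1qg.\tag{9}$$

Indeed, if $\ell=\bar w$, then $q=1$ and $\chi(\bar w)\le2\ln(B/\ell)\le16g$. Otherwise $\chi(\bar w)\le B/\bar w\le2C_1\ell/\bar w\le2C_1q$.

A *trial* starting at time $t_0$, with carrier $e$ in layer $j$, runs as follows. Let $s_0<s_1<s_2$ be the first three snapshot times at or after $t_0$. The trial is *open* if $s_1-s_0\ge m-\ell$. An open trial uses the gates

$$v_t=\frac{e}{\sqrt{h\ell}},\qquad v_t'=\min\Big\{1,\frac1{\Gamma a_t}\Big\}e_{j+1,t}\qquad\text{for }s_0+m-\ell<t\le s_0+m,$$

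where $a_t$ is the current amplitude. All other gates in a trial are zero. Whether $t$ is one of these times is determined by $\omega_0,\dots,\omega_{t-2}$.

The trial *succeeds* if $s_1-s_0>m-\ell$ and

$$|Z|\ge\frac{\sqrt{\alpha m}}8,\qquad\text{where}\quad Z=\sum_{s_1<t<s_2}\theta^{s_1-t}\omega_t.$$

It ends at time $s_0+2m+2\le t_0+4m$, when the program knows the outcome. On success, $\operatorname{sign}(Z)e_{j+1,s_1}$ becomes the carrier.

**Lemma 4.**

1. An open trial multiplies the amplitude of the old carrier by at least $1-c_0$. Other trials leave it unchanged.
2. On success, the new amplitude is at least $\min\{\Gamma a_{s_1},1\}$.
3. Every register written by the $v'$ terms holds at most $8m\theta^{-m}$ in absolute value.
4. The outcome is independent of the past, and $\Pr(\text{open})\le2q$, $\Pr(\text{success})\ge q/300$.

*Proof.* By (7), each of the $\ell$ gates multiplies $a_t$ by $1-c_0/\ell$. This gives claim 1.

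The bracket in (7) affects only the registers $e_{j+1,t}$, through

$$h_0\langle v_t,\zeta_t\rangle v_t'=\frac{8\min\{\Gamma a_t,1\}}{\sqrt{\alpha m}}\,e_{j+1,t}.$$

If $t$ is not a snapshot time, this vector is added once, with coefficient $-\omega_t$. If it is one, the vector is added with coefficient $\theta^{t-u}\omega_u$ at each later step $u$ of its epoch. All these epochs finish before the trial ends, so later carriers are not disturbed.

On success, $s_1$ is a gate time, because $s_1\le s_0+m$. Its register then holds $8\min\{\Gamma a_{s_1},1\}Z/\sqrt{\alpha m}$. Claims 2 and 3 follow, using $\alpha m\ge1$.

The outcome depends only on the two epochs starting at $s_0$, which are independent of the past. We have $\Pr(s_1-s_0>m-\ell)=q$ and $\Pr(\text{open})\le2q$. Independently, with probability at least $1/2$, the sum $Z$ has at least $m/4$ terms. Conditionally on such a length, Lemma 1 gives $\mathbf EZ^2\ge3\alpha m/64$ and $\mathbf EZ^4\le34(\mathbf EZ^2)^2$. The Paley–Zygmund inequality yields $\Pr(Z^2\ge\frac12\mathbf EZ^2)\ge1/136$, which proves claim 4. ∎

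### A.5 The final program

A *cycle* repeats trials until one succeeds, and then applies Lemma 3 with the present $g$ and $J=\lceil\sqrt{hmg/q}\rceil\ge g$. Its expected duration is at most

$$\frac{1200m}q+\frac{44m}{c_0q}\le\frac{45m}{c_0q}.$$

The program performs $I=\lfloor c_0qK/112500\rfloor$ cycles and then uses zero gates. It also switches permanently to zero gates if the amplitude falls below $1/(150T)$.

By (9), (3) and $g\le\ln m$, we have $qK\ge\Lambda/(C_1g)\ge C/C_1$. Thus $I\ge1$ and $I\asymp qK$. In particular, each move takes at most $T$ steps.

The program is valid. At most $T+1$ registers are used, so $\|\zeta_t\|$ is moderate by Lemma 4. Each $v_t'$ points along an unused register. Every nonzero gate has $\langle v_t,\zeta_t\rangle\ge1/(150T^2)$.

To see that it rarely stops early, analyze the cycles without the stopping rule or the time limit. Let $a$ and $a'$ be the amplitudes before and after a cycle, and let $X$ be its number of open trials. Then $X$ is independent of $a$ and geometric with parameter at least $1/600$. Since $c_0\le1/1200$, we have $\mathbf E(1-c_0)^{-X}\le2$. Lemmas 3 and 4 give

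$$a'\ge e^{-g}\min\{e^{2g}(1-c_0)^Xa,\,1\},\qquad\text{so}\qquad \mathbf E\frac1{a'}\le\frac12\,\mathbf E\frac1a+e^g.$$

By induction, $\mathbf E(1/a)\le2e^g$ between cycles. The least amplitude within a cycle is at least $\min\{(1-c_0)^Xa,a'\}$, so its reciprocal has mean at most $6e^g\le6m$. Markov's inequality and a union bound over $I\le K$ cycles bound the probability of stopping early by $1/25$.

The cycles have expected total duration at most $T/2500$, so they last longer than $T/100$ with probability at most $1/25$. Together with (8), this shows that the program reaches layer $I(J+1)$. By Lemma 2 and (9),

$$\mathcal N\ge IJ\gtrsim K\sqrt{hmqg}\gtrsim\sqrt{hT\cdot K\chi(\bar w)}.$$

Since $K\chi(\bar w)>\Lambda$, Theorem 1 follows. ∎

## B Proof of Theorem 2

We first analyze epoch lengths whose end is hard to predict, and then change the measure. Put $D=\|x_0-x_*\|$.

For a law $Q$ on the positive integers, let $\bar m$ be its mean and $\bar p=\sup_jQ(j)/Q(\{j,j+1,\dots\})$ its largest hazard rate. Call $Q$ *tame* if

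$$\bar m\le3m,\qquad \alpha h\,\bar m\,\bar p\le5/48.$$

The geometric law with mean $m$ is tame, since $\bar m\bar p=1$. Until the last step of the proof, the epoch lengths are independent with a tame law.

Let $\mathcal F_t$ be generated by the mini-batches and snapshot indicators at times strictly before $t$. A table is *adapted* if its row $t$ is $\mathcal F_t$-measurable. For the analysis we let Algorithm 1 update all entries with $0\le t\le T$. This does not affect the entries it actually stores, and by induction all its tables are adapted.

**Lemma 5.** Run (2) with the same seed on two adapted tables, from two deterministic starting points. Let $\Delta g$ and $\Delta y$ be the differences, $E_t=\mathbf E\|\Delta y_t\|^2$ and $G_t=\frac1n\sum_i\|\Delta g_{t,i}\|^2$. For $\lambda\in(0,1]$ and $T'\le T$,

$$\sum_{t=0}^{T'}\lambda^t(E_{t+1}-E_t)\le-2h\sum_{t=0}^{T'}\lambda^t\,\mathbf E\Big[\langle\Delta\bar g_t,\Delta y_t\rangle-\tfrac23G_t\Big]+\tfrac38mG_0.$$

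*Proof.* Condition on $\mathcal F_t$ and on whether $t$ is a snapshot time. The difference of the brackets in (2) has mean $\Delta\bar g_t$. By the variance formula for sampling without replacement, its variance is at most $2\alpha(G_t+G_{s(t)})$. Since the proximal map is nonexpansive,

$$E_{t+1}-E_t\le-2h\,\mathbf E\langle\Delta\bar g_t,\Delta y_t\rangle+h^2(1+2\alpha)\mathbf EG_t+2\alpha h^2\,\mathbf EG_{s(t)}.$$

Given $\mathcal F_s$, a time $s\ge1$ is a snapshot time with probability at most $\bar p$. The epoch it starts has mean length $\bar m$. Hence

$$\sum_t\lambda^t\,\mathbf EG_{s(t)}\le\bar mG_0+\bar m\bar p\sum_s\lambda^s\,\mathbf EG_s.$$

Finally, $h(1+2\alpha+2\alpha\bar m\bar p)\le1+\frac18+\frac5{24}=\frac43$ and $2\alpha h^2\bar m\le\frac38m$. ∎

Compare the true trajectory with the constant trajectory $x_*$, whose table is $\nabla f_i(x_*)$. Cocoercivity gives $\langle\Delta\bar g_t,\Delta y_t\rangle\ge G_t$, and $G_0\le D^2$. Lemma 5 with $\lambda=1$ yields $\mathbf E\|y_t-x_*\|^2\le2mD^2$, and so

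$$\mathbf E\|y_t-x_0\|^2\le6mD^2.\tag{10}$$

**Lemma 6.** Let $\gamma=1-\beta\in(0,\frac12]$. Under a tame law, round $k$ of Algorithm 1 satisfies

$$\mathbf E\sum_{t=0}^T\|\tilde y_t-y_t\|^2\le18T^2\gamma^{-2}\exp\big(4hT\gamma^2-(k-1)\gamma\big)D^2.$$

*Proof.* Put $\lambda=1-2h\gamma^2$. Adapted tables form a Euclidean space with inner product

$$\langle u,u'\rangle=\sum_{t=0}^T\lambda^t\,\mathbf E\,\frac1n\sum_i\langle u_{t,i},u'_{t,i}\rangle.$$

We view a trajectory as a table that is constant in $i$. The function $\Phi(u)=\sum_t\lambda^t\,\mathbf E\frac1n\sum_if_i(u_{t,i})$ is convex and 1-smooth on this space, with gradient $(\nabla f_i(u_{t,i}))$.

Let $u^*=y$ be the true trajectory, $g^*=\nabla\Phi(u^*)$ and $a^*=(1-\beta)u^*+\beta g^*$. For the rest of the proof, $u^k,g^k,a^k$ denote the deviations from these values after Step 1 of round $k$. Likewise $\tilde y,\tilde g$ denote deviations from $u^*,g^*$. With $(u^0,g^0)=(u^1,g^1)$, the algorithm reads

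$$\begin{aligned}
a^k&=u^k-\beta(u^{k-1}-g^{k-1}),\\
a^k-2g^k&=\gamma\tilde y-(2-\beta)\tilde g,\\
a^{k+1}&=\gamma\tilde y+\beta\tilde g.
\end{aligned}\tag{11}$$

Row 0 is exact in every round. Lemma 5 and summation by parts therefore give $\langle\tilde g,\tilde y\rangle\le\frac23\|\tilde g\|^2-\gamma^2\|\tilde y\|^2$. Expanding (11), we obtain

$$\beta\|a^k-2g^k\|^2-\|a^{k+1}\|^2=\gamma\Big[\beta(4-\beta)\|\tilde g\|^2-2\beta(3-\beta)\langle\tilde g,\tilde y\rangle-\gamma^2\|\tilde y\|^2\Big]\ge0,\tag{12}$$

because $\frac43(3-\beta)\le4-\beta$ and $2\beta(3-\beta)\ge1$.

Next put $W_k=\Phi(u^*+u^k)-\Phi(u^*)-\langle g^*,u^k\rangle-\frac12\|g^k\|^2$. Convex 1-smooth functions satisfy

$$\Phi(u')\ge\Phi(u)+\langle\nabla\Phi(u),u'-u\rangle+\tfrac12\|\nabla\Phi(u')-\nabla\Phi(u)\|^2.$$

Applied to pairs among $u^*$, $u^*+u^k$ and $u^*+u^{k-1}$, this gives

$$0\le W_k\le\langle g^k,u^k-g^k\rangle,\qquad W_k-W_{k-1}\le\langle g^k,(u^k-g^k)-(u^{k-1}-g^{k-1})\rangle.$$

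Combining the upper bounds with weights $\gamma$ and $\beta$ yields $W_k-\beta W_{k-1}\le\langle g^k,a^k-g^k\rangle$. With $U_k=\|a^k\|^2+4\beta W_{k-1}$, this says

$$\|a^k-2g^k\|^2\le U_k-4W_k.$$

By (12), $U_{k+1}\le\beta U_k$.

Smoothness and (10) give $U_1\le3\|u^1\|^2\le18T^2D^2$. By (11), $2\gamma\tilde y=(2-\beta)a^{k+1}+\beta(a^k-2g^k)$, so $\gamma^2\|\tilde y\|^2\le U_k$. Removing the weights costs a factor $\lambda^{-T}\le e^{4hT\gamma^2}$. ∎

**Change of measure.** Put $\Theta=24\alpha hm$ and define

$$Q(j)=\frac1{w+\Theta}\quad(m-w<j\le m),\qquad Q(m+j)=\frac1{w+\Theta}\Big(\frac\Theta{1+\Theta}\Big)^j\quad(j\ge1).$$

This law has $\bar p=1/(1+\Theta)$ and $\bar m\le m+\Theta\le3m$. Thus $\alpha h\bar m\bar p\le\frac1{24}+\frac1{16}=\frac5{48}$, and $Q$ is tame.

Under $Q$, the first $K$ epochs all have length at most $m$ with probability $(1+\Theta/w)^{-K}\ge e^{-24K\chi(w)}$. Conditionally on this event they have the true law, and $\tau_K\le T$. Both $\hat x$ and $x_K$ depend only on these epochs. So, under the true law, Lemma 6 gives

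$$\mathbf E\|\hat x-x_K\|^2\le18T^2\gamma^{-2}\exp\big(24K\chi(w)+4hT\gamma^2-(k-1)\gamma\big)D^2.$$

Let $\Lambda'=\Lambda+K\chi(w)\le2hT$ and $\gamma=\sqrt{\Lambda'/(8hT)}\le\frac12$. Since $\Lambda\ge\ln(2T)$, we have $18T^2\gamma^{-2}\le216T^3\le\frac12e^{9\Lambda}$. For $k=1+\lceil71\sqrt{hT\Lambda'}\rceil$ we have $(k-1)\gamma\ge25\Lambda'$, so the bound is at most $\epsilon^2D^2/2$. Markov's inequality completes the proof. ∎

## C Proof of Proposition 3

Condition on the start $y_0$ of an epoch, and continue its inner loop for all $m$ steps. Put $F_t=\mathbf EP(y_t)-P(x_*)$ and $\eta=4\alpha h\le1/16$. We use the one-step estimate from the analyses in [5, 2]: for $h\le1$ and any $z\in\operatorname{dom}R$ determined before step $t$,

$$\mathbf E\|y_{t+1}-z\|^2\le\mathbf E\|y_t-z\|^2-2h\,\mathbf E[P(y_{t+1})-P(z)]+2h\eta(F_t+F_0).\tag{13}$$

Let $x^+$ be the next snapshot, and put

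$$S=\frac1m\sum_{t=1}^mF_t=\mathbf EP(x^+)-P(x_*),\qquad S'=\frac1{m^2}\sum_{t=1}^m(m-t+1)F_t.$$

Taking $z=x_*$ in (13) and averaging over the epoch length gives

$$\mathbf E\|x^+-x_*\|^2\le\|y_0-x_*\|^2-2hm(1-\eta)S'+4hm\eta F_0.$$

Following [20], now take $z=y_s$ and sum (13) over $s\le t<m$:

$$\sum_{t=s+1}^mF_t\le(m-s)F_s+\eta\sum_{t=s}^{m-1}(F_t+F_0).$$

Summing over $s=1,\dots,m$ and dividing by $m^2$ gives $S-S'\le S'+\eta(S+F_0)$. Substituting the resulting lower bound on $2S'$, and using $(1-\eta)^2\ge\frac78$ and $5\eta\le\frac38$, we obtain

$$\mathbf E\Psi(x^+)\le\Psi(y_0)-\tfrac12hmF_0.$$

Strong convexity gives $\Psi(y_0)\le(2/\mu+hm)F_0$, and the proposition follows. ∎
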